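# Selection of GLM mixtures by conditional classification likelihood: generic divergence of the order beyond a tail threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $ICL^*$ criterion has been recommended for mixtures of generalized linear models as a protection against overestimating the order. We show that it can select a number of components tending to infinity although the model is correctly specified. We assume known dispersion, coefficients in a ball and at least two true components, and we treat two families. The first is linear regression without intercept on at least two covariates, with four moments and tails heavier than Gaussian. The second is Poisson regression with, for instance, Gaussian covariates, provided that they outnumber the components and that the true slopes are linearly independent.

For every such mixture, after a generic and arbitrarily small relative perturbation of the covariate density, no finite mixture maximizes the expected contrast. The selected order then diverges almost surely, for any penalty $o(n)$, once the bounds on the order and on the weights are relaxed with $n$. Without perturbation, the order is overestimated for almost all mixing weights, if there are two components or if the overlap is small. For linear regression the threshold lies at Gaussian tails: with a continuous covariate density bounded by a multiple of a Gaussian one, and small enough noise, the criterion targets the true order.

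*Keywords:* Conditional classification likelihood, GLM, ICL, Order estimation.

## 1. Introduction

When a finite mixture is used for clustering, each component is read as a subpopulation, so a superfluous component is a false finding. The ICL criterion of Biernacki, Celeux, and Govaert (2000) guards against this by charging a model for the uncertainty of its classification. Baudry (2009, 2015) moved this charge into the function being maximized. The resulting contrast is the conditional classification likelihood, and its penalized maximum is the $ICL^*$ criterion. Lopez and Milhaud developed the approach for mixtures of generalized linear models (GLM), where their simulations show less overestimation than with AIC or BIC.

The available theory states that $ICL^*$ converges to the smallest order at which the expected contrast is maximal, within a finite collection of models. It does not locate this order. Write $K^*$ for the same target when all finite mixtures compete, and $K_0$ for the true order. The criterion is meant to merge overlapping components, so $K^*<K_0$ is acceptable. The purpose for which it was introduced requires $K^*\le K_0$.

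We prove that, for mixtures of regressions, the answer depends on the tails of the covariates. Throughout, the dispersion is known, the coefficients lie in a ball and $K_0\ge2$.

- If the information carried by one observation has heavy tails (Assumption 2), every finite maximizer contains all the true coefficient vectors exactly (Theorem 1). Poisson regression with Gaussian covariates and nonzero slopes is an example.
- Under the same assumption, $K^*>K_0$ for almost all weights, if $K_0=2$ or if the overlap is small (Theorem 2).
- Our main result is that $K^*=\infty$ for a generic design near any design of the two families in the abstract (Theorem 3). The true weights and the degree of separation are arbitrary.
- For linear regression with a continuous design density having Gaussian or lighter tails, $K^*=K_0$ when the noise is small (Theorem 4).

Informally, the entropy pushes the fitted regressions apart, so their coefficients are biased. At remote covariate values a small bias produces a large misfit, which makes a further light component profitable. That component is biased in turn. The main difficulty is to show that the process cannot stop at some unknown finite configuration in which all these effects balance.

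Section 2 introduces the contrast and a moment bound for its maximizers. Section 3 discusses earlier work and proves overestimation. Section 4 proves divergence and its converse. Two calculus lemmas are given in the appendices.

## 2. Maximizers of the conditional classification likelihood

### 2.1. Context of GLM mixtures

Let $X\in\mathbb R^p$ have law $Q$, called the design. The component densities are
$$f_\theta(y|x)=\exp\{y\,x^T\theta-b(x^T\theta)+c_0(y)\},\qquad \theta\in\Theta=\{|\theta|\le r_\Theta\},$$
with $b$ finite on $\mathbb R$ and $b''>0$. Let $\Psi_K$ be the set of $\psi=(\pi_i,\theta_i)_{i\le K}$ with $\theta_i\in\Theta$, $\pi_i\ge0$ and $\sum\pi_i=1$. Write $f_\psi=\sum\pi_if_{\theta_i}$ and $\mu_i=b'(x^T\theta_i)$.

The model is correctly specified. Given $X$, the response has density $f^0=f_{\psi^0}$, where $\psi^0=(w_k,\beta_k)_{k\le K_0}$, $K_0\ge2$, all $w_k$ are positive, and the $\beta_k$ are distinct interior points of $\Theta$. We write $\mathbb E_k$ for the expectation under the $k$-th component, so that $\mathbb E=\sum w_k\mathbb E_k$. The letters $c,C$ denote positive constants that may change from line to line.

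**Assumption 1.** $\ \mathbb E\sup_{\theta\in\Theta}\big\{|\ln f_\theta(Y|X)|+|X|^2(Y-b'(X^T\theta))^2+|X|^2b''(X^T\theta)\big\}<\infty.$

The tail condition uses the affinity $\rho(\theta,\theta';x)=\int\{f_\theta(y|x)f_{\theta'}(y|x)\}^{1/2}dy$. The integral is a sum for discrete responses.

**Assumption 2.** *For every $k$ and every nonempty finite set $\Theta'\subset\Theta\setminus\{\beta_k\}$,*
$$\mathbb E\Big[\Big(\sum_{\theta\in\Theta'}\rho(\beta_k,\theta;X)\Big)^{-1/2}\Big]=\infty .$$

Neither assumption depends on the weights $w$.

### 2.2. The contrast and its target

Put $a_i=\ln(\pi_if_{\theta_i})$, $\tau_i=e^{a_i}/\sum_je^{a_j}$ and $Ent_\psi=-\sum\tau_i\ln\tau_i$. The conditional classification log-likelihood of one observation is
$$\ell_\psi=\ln f_\psi-Ent_\psi=\sum_i\tau_ia_i=:\ell(a).$$
Its partial derivatives are
$$\omega_i=\partial\ell/\partial a_i=\tau_i(1+\ln\tau_i+Ent_\psi),\qquad \sum_i\omega_i=1. \tag{1}$$
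Define
$$J(\psi)=\mathbb E\ell_\psi,\qquad V_K=\max_{\Psi_K}J,\qquad K^*=\inf\{K:V_K=\sup\nolimits_{K'}V_{K'}\}\in\mathbb N\cup\{\infty\}.$$
A *maximizer* is a finite mixture attaining $\sup_KV_K$, with its zero weights discarded. Thus $K^*=\infty$ means that there is no maximizer.

By Assumption 1 and Lemma A1, $J$ is continuous on $\Psi_K$ and can be differentiated twice under the expectation in $(\ln\pi,\theta)$. These derivatives are bounded by a constant depending only on $K$ and on the expectation in Assumption 1.

Let $\Lambda(u)=e^u/(1+e^u)$ and $g(u)=u\Lambda(u)$. Suppose that $\psi$ is obtained by joining two mixtures $\psi_1$ and $\psi_2$ in proportions $1:\varepsilon$. Splitting the sum $\sum\tau_ia_i$ accordingly gives
$$\ell_\psi-\ell_{\psi_1}=\Lambda(u)\,(u+Ent_{\psi_1}-Ent_{\psi_2})-\ln(1+\varepsilon),\qquad u=\ln(\varepsilon f_{\psi_2}/f_{\psi_1}). \tag{2}$$

### 2.3. A moment bound for maximizers

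For the ordinary likelihood, an optimal mixture satisfies $\mathbb E[f_\theta/f_\psi]\le1$ for all $\theta$ (Lindsay (1983)). This is obtained by differentiating in the weight of an added component at zero, where the entropy is not differentiable. We integrate over that weight instead.

**Lemma 1.** *Let $L$ be a real random variable with $\mathbb EL_+<\infty$. Suppose that $\mathbb Eg(L-t)\le\chi(t)$ for all real $t$, where $\chi\ge0$. Then, for $0<\alpha<1/2$,*
$$\kappa(\alpha)\,\mathbb Ee^{\alpha L}\le\int_{\mathbb R}\chi(t)e^{\alpha t}dt,\qquad \kappa(\alpha)=\frac{\pi^2\cos\pi\alpha}{\sin^2\pi\alpha}>0 .$$

*Proof.* Differentiating $\int\Lambda(u)e^{-\alpha u}du=\pi/\sin\pi\alpha$ shows that $\int g(u)e^{-\alpha u}du=\kappa(\alpha)$. For real $T$,
$$\int_{-\infty}^Tg(L-t)e^{\alpha t}dt=e^{\alpha L}\int_{L-T}^\infty g(u)e^{-\alpha u}du\ \ge\ \kappa(\alpha)e^{\alpha L}\mathbf 1_{L\le T},$$
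because $g(u)$ has the sign of $u$. Since $g\ge-1$, expectation and integral can be exchanged. Let $T\to\infty$. □

**Theorem 1.** *Under Assumption 1, every maximizer $\psi$ satisfies*
$$\mathbb E\big[(f_\theta/f_\psi)^\alpha\big]\le\frac{\tan\pi\alpha}{\pi\alpha}\qquad\text{for all }\theta\in\Theta,\ 0<\alpha<1/2. \tag{3}$$
*If Assumption 2 also holds, each of $\beta_1,\dots,\beta_{K_0}$ is a coefficient vector of $\psi$. In particular $K^*\ge K_0$.*

*Proof.* Apply (2) with $\psi_1=\psi$, with $\psi_2$ the single component $\theta$, and with $\varepsilon=e^{-t}$. Optimality and $Ent_\psi\ge0$ give $\mathbb Eg(L-t)\le\ln(1+e^{-t})$ for $L=\ln(f_\theta/f_\psi)$. Since $\int\ln(1+e^{-t})e^{\alpha t}dt=\pi/(\alpha\sin\pi\alpha)$, Lemma 1 yields (3).

For any mixture $\psi$, Jensen's inequality given $X$ and the bound $\sqrt{f_\psi}\le\sum\sqrt{f_{\theta_i}}$ give
$$\mathbb E_k\big[(f_{\beta_k}/f_\psi)^{1/4}\big]\ge\mathbb E\Big[\Big(\sum_i\rho(\beta_k,\theta_i;X)\Big)^{-1/2}\Big]. \tag{4}$$
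If no $\theta_i$ equals $\beta_k$, the right-hand side is infinite. This contradicts (3). □

## 3. The order selected by $ICL^*$

### 3.1. Previous works

Penalized likelihood estimates the order consistently under suitable conditions (Keribin (2000), Gassiat and van Handel (2013)). Nguyen and Nguyen (2025) weaken these conditions and include mixtures of regressions. In that setting the expected contrast stops increasing at $K_0$, and the work consists in controlling fluctuations.

Baudry (2015) and Lopez and Milhaud control the fluctuations of $\ell_\psi$, and both observe numerically that its maximizer is biased. The bias of classification likelihoods goes back at least to Bryant and Williamson (1978). Our results do not contradict the convergence theorems for $ICL^*$. They concern the value of the limit.

The closest antecedents deal with hard assignments and have no covariates. György, Linder, Chou, and Betts (2003) show that an optimal entropy-constrained quantizer for squared error has finitely or infinitely many codewords according as the source has lighter or heavier tails than a Gaussian. Rajkowski (2019) shows that the posterior mode of a Gaussian Dirichlet process mixture can have a diverging number of clusters for exponential data. The idea of creating a light class in the tail is present in these works.

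In both, divergence occurs because the data have tails that no finite mixture of the fitted components reproduces. Here $K_0$ components reproduce the data distribution exactly. The tail argument gives nothing further once the $\beta_k$ are among the fitted coefficients, and Theorems 2 and 3 require other arguments.

### 3.2. From the target to the selected order

Given i.i.d. observations $(X_j,Y_j)$, let $\hat K_n$ maximize over $K\le K_n$ the quantity
$$\max_{\psi\in\Psi_K,\ \min_i\pi_i\ge\pi_n^-}\ \frac1n\sum_{j=1}^n\ell_\psi(X_j,Y_j)-pen_n(K),$$
where $\pi_n^-\ge0$ and $pen_n(K)\to0$ for each $K$. The $ICL^*$ criterion takes $pen_n(K)=\dim(\Psi_K)\ln n/(2n)$.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) If $K^*>m$, there exist $\bar K$ and $\bar\pi>0$ with the following property. If $K_n\ge\bar K$ and $\pi_n^-\le\bar\pi$ for large $n$, then almost surely $\hat K_n>m$ for large $n$.*

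*(ii) If $K^*=\infty$, $K_n\to\infty$ and $\pi_n^-\to0$, then $\hat K_n\to\infty$ almost surely.*

*(iii) Suppose that $J(\psi)<V_{K_0}$ whenever the number of positive weights of $\psi$ differs from $K_0$. If $K_n\ge K_0$ is constant and $\pi_n^-$ is a small enough positive constant, then almost surely $\hat K_n=K_0$ for large $n$.*

*Proof.* The contrast is continuous on the compact set $\Psi_K$ and is dominated by $\sup_\theta|\ln f_\theta|+\ln K$. The strong law therefore holds uniformly on $\Psi_K$ (van der Vaart (1998), Example 19.8). For (i), choose $\psi$ with $J(\psi)>V_m$, and let $\bar K$ and $\bar\pi$ be its order and its smallest weight. Statement (ii) follows. In (iii), the constrained maximum of $J$ is attained at each feasible order. It equals $V_{K_0}$ at order $K_0$ and is smaller at the other orders. □

### 3.3. Overestimation for a prescribed design

We measure the overlap of the true components by $\vartheta=\max_{k\ne l}\mathbb E\rho(\beta_k,\beta_l;X)$. The inequality $\ln(1+t)\le\sqrt t$ gives
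$$\mathbb E\,Ent_{\psi^0}=\sum_kw_k\mathbb E_k\ln\frac{f^0}{w_kf_{\beta_k}}\le\sum_{k\ne l}\sqrt{w_kw_l}\,\vartheta\le K_0\vartheta. \tag{5}$$

**Theorem 2.** *Fix the design and the $\beta_k$, and let Assumptions 1 and 2 hold.*

*(a) If $K_0=2$, then $K^*>2$ for all but countably many $w$.*

*(b) For each $K_0\ge3$ and $w_->0$ there is $\vartheta_0=\vartheta_0(K_0,w_-)>0$ such that, if $\vartheta\le\vartheta_0$, then $K^*>K_0$ for Lebesgue-almost every $w$ with $\min_k w_k\ge w_-$.*

*Proof.* **Step 1: stationarity equations.** Suppose that $K^*\le K_0$. By Theorem 1, some mixture $(\pi_i,\beta_i)_{i\le K_0}$ with positive weights is a maximizer. For a mixture of this form, put
$$A_{ik}(\pi)=\mathbb E_k\omega_i,\qquad B_{ik}(\pi)=\mathbb E_k[\omega_iX(Y-\mu_i)]\in\mathbb R^p .$$
Stationarity in the weights and in the coefficients reads $A(\pi)w=\pi$ and $B(\pi)w=0$. Equivalently $M(\pi)w=0$, where $M(\pi)$ stacks the rows $(A_{ik}-\pi_i)_k$ and the blocks $(B_{ik})_k$. The matrix $M(\pi)$ does not depend on $w$.

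It is also real-analytic in $\pi$. Indeed $\omega_i=\tau_i+\sum_j\tau_i\tau_j(a_i-a_j)$ is holomorphic and bounded on $\{\max_j|\mathrm{Im}\,a_j|<\pi/4\}$, since $|\tau_j(a)|\le\sqrt2\,\tau_j(\mathrm{Re}\,a)$ there. We next show, by induction on $K_0$, that $M(\pi)$ has full column rank for some $\pi$.

**Step 2: two components.** Take $\pi\propto(1,\varepsilon)$. Then $\omega_2=g'(u)$, with $u=\ln\varepsilon+L$ and $L=\ln(f_{\beta_2}/f_{\beta_1})$. Let $S=X^T(\beta_2-\beta_1)(Y-\mu_1)$. We have $\mathbb E_1S=0$. Also $\gamma:=\mathbb E_2S>0$, because $b'$ is strictly increasing and Assumption 2 excludes $X^T(\beta_2-\beta_1)=0$ almost surely.

For $W=1$ or $W=S$, as $\varepsilon\to0$,
$$\frac{\mathbb E_1[g'(u)W]}{\varepsilon\ln\varepsilon}=\mathbb E_2\Big[\frac{e^{-u}g'(u)}{\ln\varepsilon}W\Big]\longrightarrow\mathbb E_2W .$$
To justify the limit, note that $e^{-u}g'(u)=(1-\Lambda)\{1+u(1-\Lambda)\}$ is at most $2+|\ln\varepsilon|+L_-$ in absolute value. Moreover $L_-$ has all moments under $\mathbb E_2$, because $\mathbb E_2e^{-L}=1$.

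Consider the two rows $(A_{2k}-\pi_2)_k$ and $((\beta_2-\beta_1)^TB_{1k})_k$. Their first column, divided by $\varepsilon\ln\varepsilon$, tends to $(1,-\gamma)^T$. Their second column tends to $(0,\gamma)^T$. The rank is therefore 2 for small $\varepsilon$.

**Step 3: induction.** Write $K=K_0$. Let $\psi'$ be a mixture on $\beta_1,\dots,\beta_{K-1}$ whose matrix $M'$ has rank $K-1$, and join $\beta_K$ to it in proportions $1:\varepsilon$. As $\varepsilon\to0$, the rows of $M$ attached to the components $i<K$ stay bounded, and their first $K-1$ columns tend to $M'$. For $k<K$, Lemma A1 gives $|A_{Kk}|\le C\mathbb E_k\sqrt{\tau_K}\le C\sqrt\varepsilon$.

Put $L=\ln(f_{\beta_K}/f_{\psi'})$, $u=L+\ln\varepsilon$ and $\Gamma(\varepsilon)=\mathbb E_K[\Lambda(u)(u+Ent_{\psi'})]$. By (2), $A_{KK}=\varepsilon\Gamma'(\varepsilon)$, and $\Gamma(0+)=0$ by dominated convergence. Suppose that $A_{KK}\le C\sqrt\varepsilon$ for all small $\varepsilon$. Then $\mathbb E_Kg(L-t)\le\Gamma(e^{-t})\le2Ce^{-t/2}$ for large $t$, while $\mathbb E_Kg(L-t)\le\mathbb E_KL_++|t|$ for all $t$. Lemma 1 gives $\mathbb E_Ke^{L/4}<\infty$, contradicting (4) and Assumption 2.

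Hence $A_{KK}/\sqrt\varepsilon\to\infty$ along some sequence $\varepsilon\to0$. Along it, the row $(A_{Kk}-\pi_K)_k/A_{KK}$ tends to $(0,\dots,0,1)$, so $M$ eventually has rank $K$.

**Step 4: the exceptional weights.** By analyticity, the set $\mathcal Z$ of $\pi$ at which $M(\pi)$ is rank-deficient is Lebesgue-null. It is countable if $K_0=2$. It suffices to show that $A(\pi)$ is invertible at the maximizer of Step 1. Then $w$ belongs to the image of $\mathcal Z$ under the smooth map $\pi\mapsto A(\pi)^{-1}\pi$, and this image is null, or countable if $K_0=2$.

In case (a), the columns of $A$ sum to one. If $A$ were singular, its columns would be equal, and equal to $\pi$ because $Aw=\pi$. Put $\bar{\mathbb E}=\pi_1\mathbb E_1+\pi_2\mathbb E_2$. Since $\Lambda(u)=\tau_2$, we would have $\bar{\mathbb E}\Lambda=\bar{\mathbb E}g'=\pi_2$ and $\bar{\mathbb E}[\Lambda g']=\pi_2^2$. As $g'=\Lambda+u\Lambda(1-\Lambda)$, this gives
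$$\pi_2^2=\bar{\mathbb E}\Lambda^2+\bar{\mathbb E}\big[u(\Lambda-\tfrac12)\Lambda(1-\Lambda)\big]\ge\bar{\mathbb E}\Lambda^2>\pi_2^2,$$
a contradiction.

In case (b), the inequality $J(\psi)\ge J(\psi^0)$ and (5) imply $\mathbb E\ln(f^0/f_\psi)\le K_0\vartheta$. The statistic $f_{\beta_k}/\sum_lf_{\beta_l}\in[0,1]$ has mean at least $w_k(1-K_0\vartheta)$ under $f^0$, and at most $\pi_k+\vartheta$ under $f_\psi$. By Pinsker's inequality, $\pi_k\ge w_-/2$ when $\vartheta$ is small. Lemma A1 then gives $|A_{ik}|\le C\vartheta/\sqrt{w_-}$ for $i\ne k$. Since its columns sum to one, $A$ is close to the identity. □

## 4. Application to linear and Poisson regression mixtures

### 4.1. Description of the two frameworks

Let $Z\in\mathbb R^d$ have a positive continuous density $q$.

**(N) Mixture of linear regressions.** Here $X=Z$, and the components are $\mathcal N(x^T\theta,\sigma^2)$ with $\sigma$ known. By rescaling we take $\sigma=1$. We assume $\mathbb E|Z|^4<\infty$ and $\ln q(z)/|z|^2\to0$ as $|z|\to\infty$. Independent Laplace or logistic covariates qualify. The affinity is $\rho=\exp\{-(x^T(\theta-\theta'))^2/8\}$.

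**(P) Mixture of Poisson regressions.** Here $X=(1,Z)$, the means are $e^{x^T\theta}$, and the true slopes are nonzero. We assume that $|Z|$ has all exponential moments and that $q(z)\ge\exp\{-C(1+|z|^2)\}$. Every nondegenerate Gaussian density qualifies. The affinity between means $\mu$ and $\mu'$ is $\rho=\exp\{-(\sqrt\mu-\sqrt{\mu'})^2/2\}$.

Assumption 1 follows from the moment conditions. To check Assumption 2, choose a direction $v$ that is orthogonal to none of the nonzero slope differences between $\Theta'$ and $\beta_k$. In (P), also require a positive inner product with the slope of $\beta_k$. Consider the unit ball centered at $Rv$, for large $R$. In (N), it has probability $e^{-o(R^2)}$ and the affinities on it are at most $e^{-cR^2}$. In (P), it has probability at least $e^{-CR^2}$ and the affinities on it are at most $\exp(-ce^{cR})$. Letting $R\to\infty$ proves Assumption 2, so Theorems 1 and 2 apply.

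### 4.2. Divergence of the selected order

Let $\mathcal H$ be the set of continuous functions $h>-1$ on $\mathbb R^d$ that vanish at infinity, with the uniform norm. It is an open subset of a Banach space. Let $Q_h$ be the design with density proportional to $(1+h)q$. It has the same tails as $q$ up to normalization, and it satisfies Assumptions 1 and 2.

**Theorem 3.** *Fix a true mixture, either in (N) with $d\ge2$, or in (P) with $d>K_0$ and linearly independent slopes.*

*(i) The set of $h\in\mathcal H$ such that $K^*=\infty$ under $Q_h$ is a dense $G_\delta$.*

*(ii) There are continuous compactly supported functions $h_j$, $j\ge1$, with $\|h_j\|_\infty\le2^{-j}$ and the following property. Let $U_j$ be independent and uniform on $[-1,1]$. For every $h\in\mathcal H$ and every $0<\epsilon<\inf(1+h)$, almost surely $K^*=\infty$ under the design indexed by $h+\epsilon\sum_jU_jh_j$.*

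*For each of these designs, $\hat K_n\to\infty$ almost surely whenever $K_n\to\infty$ and $\pi_n^-\to0$.*

Statement (ii) is a form of prevalence in the sense of Hunt, Sauer, and Yorke (1992).

*Proof.* We move a small amount of covariate mass between two remote locations. This leaves the value of every candidate maximizer almost unchanged, but it changes its gradient by a much larger amount.

**Step 1: countably many compact sets of candidates.** By Theorem 1, a maximizer can be listed so that $\theta_k=\beta_k$ for $k\le K_0$. We cover such mixtures by compact sets $\mathcal C$. Each set consists of the mixtures in some $\Psi_m$ that are listed in this way, have all weights at least $1/r$ for an integer $r$, and satisfy one more condition, given below. We also define index sets $I_k$, a unit vector $\mathbf e$ and covariate values $x_R$.

In (N), fix $\mathbf e\perp\beta_1-\beta_2$ and put $x_R=R\mathbf e$. The additional condition is that each $\mathbf e^T(\theta_i-\beta_k)$ is either zero or at least $1/r$ in absolute value. Put $I_k=\{i:\mathbf e^T\theta_i=\mathbf e^T\beta_k\}$.

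In (P), call a vector *horizontal* if its first coordinate is zero. Let $\iota=(1,0,\dots,0)$ and let $\mathcal A$ be the affine hull of the $\beta_k$. The assumptions on the slopes provide

- a horizontal unit vector $\mathbf e$ orthogonal to all $\beta_k$;
- a vector $x^0$ with first coordinate 1, orthogonal to all $\beta_k$;
- a nonempty affine space $\mathcal V$, consisting of the horizontal $\mathbf v$ with $\mathbf v^T\beta_k=1$ for all $k$.

One has $\mathbf v^T\theta=1$ for all $\mathbf v\in\mathcal V$ if and only if $\theta\in\mathcal A+\mathbb R\iota$. Take $\mathbf v$ in a countable dense subset of $\mathcal V$ and put $x_R=x^0+R\mathbf v$. The additional condition is that each $\theta_i$ lies in $\mathcal A$, or lies in $\mathcal A+t\iota$ with $|t|\ge1/r$, or satisfies $|\mathbf v^T\theta_i-1|\ge1/r$. Put $I_k=\{i:\theta_i\in\mathcal A\}$ for every $k$.

In both frameworks there are countably many sets $\mathcal C$, and every maximizer belongs to one of them. Fix $\mathcal C$; constants may now depend on it. The sets $I_k$ are locally constant on $\mathcal C$, and each $I_k$ contains $k$. If $k\in I_1$ then $I_k=I_1$, and otherwise the two sets are disjoint. For $i\in I_1$,
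$$x_R^T\theta_i=x_R^T\beta_1=:\eta_R,\qquad \mathbf e^T\theta_i=\mathbf e^T\beta_1 .$$
Put $b_R=b''(\eta_R)$, which equals 1 in (N) and $e^R$ in (P).

We shall use the following exact invariance.

(∗) *Under the $k$-th true component, the conditional law of $(a_i,\,Y-\mu_i)_{i\in I_k}$ is the same at $x$ and at $x+\mathbf e$.*

In (N), all the means concerned are translated by the same amount. In (P), none of them changes.

**Step 2: a region where the gradient does not vanish.** Choose a vector $\mathbf n$, horizontal in (P), with $\mathbf n^T\beta_1\ne\mathbf n^T\beta_2$. For small $s>0$, let $B_R$ be the closed ball of covariate values with center $x_R+s\mathbf n/\sqrt{b_R}$ and radius $s^2/\sqrt{b_R}$. For $x\in B_R$ and $i\in I_1$,
$$x^T\theta_i=\eta_R+\xi_i/\sqrt{b_R},\qquad \xi_i=s\,\mathbf n^T\theta_i+O(s^2).$$
Write $a_I=(a_j)_{j\in I}$ and define, for $i\in I_1$,
$$\varphi_i(x)=\sum_{k\in I_1,\ k\le K_0}w_k\,\mathbb E_k\big[\omega_i(a_{I_1})(Y-\mu_i)\,\big|\,X=x\big].$$
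Apply Lemma B1, with the true and fitted weights renormalized on $I_1$. It gives $\varphi_i(x)=\sqrt{b_R}\,\{sF_i+O(s^2)\}$ uniformly in $R\ge1$, $x\in B_R$ and $\psi\in\mathcal C$. The vector $F$ depends only on $\psi$, and does so continuously. It is nonzero because $\mathbf n^T\theta_1\ne\mathbf n^T\theta_2$.

By compactness, we can fix $s$ such that every $\psi\in\mathcal C$ has an index $i\in I_1$ for which
$$\varphi_i\text{ has constant sign on }B_R\text{ and }|\varphi_i|\ge c\text{ there, for all }R\ge1. \tag{6}$$

**Step 3: the perturbation.** We identify $x$ with $z$. Let $\phi_R$ be continuous, supported in $B_R$, with values in $[0,1]$, and equal to 1 on the concentric ball of half the radius. Let $q_R$ be the minimum of $q$ on $B_R\cup(B_R+\mathbf e)$, and put
$$\tilde h_R(x)=\frac{q_R}{q(x)}\{\phi_R(x-\mathbf e)-\phi_R(x)\},\qquad \mathfrak m_R=q_R\int\phi_R .$$
Then $|\tilde h_R|\le1$. We have $\mathfrak m_R=e^{-o(R^2)}$ in (N), and $\mathfrak m_R\ge e^{-CR^2}$ in (P).

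Let $R$ be large, $x\in B_R\cup(B_R+\mathbf e)$ and $i\notin I_k$. In (N), $|x^T(\theta_i-\beta_k)|\ge R/r-C$. In (P), $x^T\beta_k=R+o(1)$ and $|x^T(\theta_i-\beta_k)|\ge1/(2r)$. Hence $\rho(\beta_k,\theta_i;x)\le\varepsilon_R$, where $\varepsilon_R=e^{-cR^2}$ in (N) and $\varepsilon_R=\exp(-ce^R)$ in (P). In both cases
$$\varepsilon_R/\mathfrak m_R\to0,\qquad R^2\sqrt{b_R\varepsilon_R}\to0. \tag{7}$$

Define $N_R(\psi)=\int\mathbb E[\ell_\psi|X=x]\,\tilde h_R(x)q(x)\,dx$. Under the $k$-th true component, apply Lemma A1(ii) with $I=I_k$. The ratio $\varrho$ of that lemma is at most $r\sum_{i\notin I_k}f_{\theta_i}/f_{\beta_k}$, so $\mathbb E_k[\sqrt\varrho\,|X=x]\le C\varepsilon_R$. Replacing $\ell(a)$ by $\ell(a_{I_k})$ thus changes the conditional expectation by at most $C\varepsilon_R$. After this replacement the integral vanishes by (∗). Therefore
$$|N_R(\psi)|\le C\mathfrak m_R\varepsilon_R\qquad(\psi\in\mathcal C). \tag{8}$$

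Now take the index $i$ in (6), and move $\theta_i$ along the flow of the vector field $D(\theta)=\mathbf e-(\mathbf e^T\theta)\theta/r_\Theta^2$. This field is tangent to the boundary of $\Theta$, so its flow stays in $\Theta$ at all positive and negative times. At time zero, the derivative of $N_R$ is
$$\dot N_R=\int x^TD(\theta_i)\ \mathbb E[\omega_i(Y-\mu_i)|X=x]\ \tilde h_R(x)q(x)\,dx .$$

The conditional expectation equals $\varphi_i(x)+O(R\sqrt{b_R\varepsilon_R})$. This follows from the Cauchy–Schwarz inequality, using Lemma A1(ii) for the true components $k\in I_1$, and the bounds $|\omega_i|\le C\sqrt{\tau_i}$ and $\mathbb E_k[\tau_i|X=x]\le C\varepsilon_R$ for the others. By (∗), $\varphi_i(x+\mathbf e)=\varphi_i(x)$. Using (7), we obtain
$$\dot N_R=\mathbf e^TD(\theta_i)\ q_R\int\phi_R\,\varphi_i+o(\mathfrak m_R).$$
Since $\mathbf e^TD(\theta_i)=1-(\mathbf e^T\beta_1)^2/r_\Theta^2>0$, (6) gives, for large $R$ and uniformly on $\mathcal C$,
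$$|\dot N_R|\ge c\,\mathfrak m_R. \tag{9}$$

**Step 4: two designs cannot both have a maximizer in $\mathcal C$.** Let $J_h$ be the expected contrast computed with the unnormalized density $(1+h)q$. It has the same maximizers as the contrast under $Q_h$. Let $\mathcal F_{\mathcal C}$ be the set of $h\in\mathcal H$ for which $\mathcal C$ contains a maximizer.

Suppose that $h$ and $h'=h+t\tilde h_R$, with $|t|\le1$, both belong to $\mathcal F_{\mathcal C}$, with maximizers $\psi,\psi'\in\mathcal C$. We have $J_{h'}=J_h+tN_R$ and $J_h(\psi')\le J_h(\psi)$. By (8),
$$J_{h'}(\psi')\le J_{h'}(\psi)+C|t|\,\mathfrak m_R\varepsilon_R .$$
Along the flow of Step 3 started at $\psi$, the derivative of $J_h$ at time zero vanishes by optimality. That of $J_{h'}$ is therefore $t\dot N_R$. The second derivative of $J_{h'}$ along the flow is bounded independently of $R$, by Assumption 1. Optimizing the time and using (9),
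$$J_{h'}(\psi')\ge J_{h'}(\psi)+c\,t^2\mathfrak m_R^2 .$$
Consequently, for large $R$,
$$|t|\le C\varepsilon_R/\mathfrak m_R, \tag{10}$$
where $C$ depends on $\mathcal C$ and on a bound for $\|h\|_\infty$.

**Step 5: summary.** The set $\mathcal F_{\mathcal C}$ is closed in $\mathcal H$, because $\mathcal C$ is compact and $J_h(\psi)$ is jointly continuous. By (7) and (10), it has empty interior. The set on which $K^*<\infty$ is the countable union of the $\mathcal F_{\mathcal C}$, so Baire's theorem proves (i).

For (ii), list the sets as $\mathcal C_1,\mathcal C_2,\dots$, each occurring infinitely often. Let $h_j=2^{-j}\tilde h_{R_j}$ be the perturbation constructed for $\mathcal C_j$, with $R_j$ so large that (10) applies and $\varepsilon_{R_j}/\mathfrak m_{R_j}\le4^{-j}$.

Fix $\mathcal C$ and an index $j$ with $\mathcal C_j=\mathcal C$, and condition on all $U_l$ with $l\ne j$. By (10), the values of $U_j$ for which $h+\epsilon\sum U_lh_l\in\mathcal F_{\mathcal C}$ form a set of diameter at most $C2^{-j}/\epsilon$. Since $j$ can be arbitrarily large, the event has probability zero. This proves (ii). The last assertion is Proposition 1(ii). □

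Bounding the covariates does not give a bound on the target in terms of $K_0$.

**Corollary 1.** *For every true mixture covered by Theorem 3 and every integer $m$, there is a design with bounded support and bounded density under which $K^*>m$.*

*Proof.* Take $Q_h$ with $K^*=\infty$, and $\psi$ with $J(\psi)>V_m$. Condition $Q_h$ on a ball whose radius tends to infinity. By Assumption 1, the expected contrast converges at $\psi$ and uniformly on $\Psi_m$. The strict inequality therefore persists. □

### 4.3. Linear regression with light-tailed covariates

**Theorem 4.** *Consider a mixture of linear regressions without intercept, with known noise level $\sigma$. Let $X\in\mathbb R^d$, $d\ge1$, have a continuous density $q(x)\le Ce^{-c|x|^2}$. Fix $\Theta$ and $\psi^0$. For all small enough $\sigma$, every mixture whose number of positive weights differs from $K_0$ satisfies $J(\psi)<V_{K_0}$. Hence $K^*=K_0$, and Proposition 1(iii) applies.*

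*Proof.* Rescale to unit noise, so that $\Theta$ and the $\beta_k$ are multiplied by $1/\sigma$. Suppose that, along a sequence $\sigma\to0$, there are mixtures $\psi$ of order different from $K_0$ with $J(\psi)\ge V_{K_0}$. We pass to subsequences freely. Note that $\vartheta\to0$.

**Step 1: $K_0$ components carry almost all the weight.** In this step, integrals are taken against $Q(dx)\,dy$. Let $\bar f=\max_i\pi_if_{\theta_i}$, and let $(A_i)$ be a partition according to the index attaining the maximum. Since $\ell_\psi\le\ln\bar f$ and $J(\psi)\ge J(\psi^0)$, the inequality $-\ln t\ge2(1-\sqrt t)$ and (5) give
$$\int\Big(\sqrt{f^0}-\sqrt{\bar f}\Big)^2+\Big(1-\int\bar f\Big)\le\int f^0\ln(f^0/\bar f)\le K_0\vartheta .$$
It follows that
$$\gamma^2:=\sum_i\int|\pi_if_{\theta_i}-f^0\mathbf 1_{A_i}|=1-\int\bar f+\int|\bar f-f^0|\to0 .$$
Call $i$ *good* if its term in this sum is at most $\gamma\pi_i$. The other components have total weight at most $\gamma$.

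Take any sequence of good components. Write $y=x^T\theta_i+z$ and $d_k=x^T(\beta_k-\theta_i)$. Under $Q\otimes\mathcal N(0,1)$, both $\mathbf 1_{A_i}$ and
$$G_x(z)=\frac{f^0}{\pi_if_{\theta_i}}=\sum_k\frac{w_k}{\pi_i}e^{d_kz-d_k^2/2}$$
tend to 1 in probability. Along a subsequence, for almost every $x$, the convex functions $G_x$ tend to 1 almost everywhere, and hence everywhere. Since $G_x(1)+G_x(-1)\ge2G_x(0)\min_k\cosh d_k$, we get $\min_k|d_k|\to0$ for almost every $x$.

We may assume that the directions of the nonzero vectors $\beta_k-\theta_i$ converge. As hyperplanes are $Q$-null, $\theta_i-\beta_k\to0$ for some $k$ along a subsequence. Then $\pi_iG_x(z)\to w_k$, so $\pi_i\to w_k$. Moreover $A_i$ has probability tending to 1 under the $k$-th true component. The $A_i$ are disjoint and the good weights sum to $1-o(1)$, so there is eventually exactly one good component for each $k$.

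Thus $\psi$ joins a mixture $\psi_1=(\pi_k,\theta_k)_{k\le K_0}$ and a mixture $\psi_2$ in proportions $1:\varepsilon$, where
$$\pi\to w,\qquad \delta:=\Big(\sum_k|\theta_k-\beta_k|^2\Big)^{1/2}\to0,\qquad 0<\varepsilon\to0 .$$

**Step 2: the gain due to $\psi_2$.** With $u$ as in (2), the inequality $1+u\le0.6(1+e^u)$ gives
$$\Lambda(u)(u+Ent_{\psi_1})\le\lambda(x)e^u,\qquad \lambda(x)=0.6+\big(\sup\nolimits_yEnt_{\psi_1}(x,y)-1\big)_+ .$$
For almost every $x$, the distances between the means $x^T\theta_k$ tend to infinity. Only the two means adjacent to $y$ then matter, and $\sup_yEnt_{\psi_1}\le\ln2+o(1)$. Hence $\lambda$ is bounded and tends to $0.6$ almost everywhere.

Let $r_\Theta$ still denote the radius before rescaling, and fix $t>0$ such that $\mathbb E\exp(3r_\Theta t|X|^2)\le1.2$. Suppose first that $\delta\le t\sigma$. At $y=x^T\theta+z$, for any admissible $\theta$,
$$f^0/f_{\psi_1}\le\max_k\frac{w_kf_{\beta_k}}{\pi_kf_{\theta_k}}\le(1+o(1))\exp\{\delta|x||z|+2r_\Theta t|x|^2\}.$$
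Therefore $\mathbb E[\lambda e^u]=\varepsilon\int\lambda f_{\psi_2}f^0/f_{\psi_1}\le0.8\,\varepsilon$ eventually. By (2), $J(\psi)<J(\psi_1)\le V_{K_0}$, a contradiction.

We may thus assume that $\delta>t\sigma$. Let $\Omega=\{f^0>1.2f_{\psi_1}\}$. Eventually $\mathbb E[\lambda e^u\mathbf 1_{\Omega^c}]\le0.8\,\varepsilon$. Let $z$ now denote the true noise. Jensen's inequality over the latent label gives
$$\ln(f^0/f_{\psi_1})\le o(1)+\mathbb E\big[\delta|X||z|+\delta^2|X|^2/2\ \big|\ X,Y\big].$$
By Markov's inequality with the sixth moment, $\mathbb P(\Omega)=O(\delta^6)$. Also $u\le C+(|z|+\delta|X|)^2/2$. The Cauchy–Schwarz inequality then bounds the contribution of $\Omega$ to $\mathbb E[\Lambda(u)(u+Ent_{\psi_1})]$ by $C\delta^3$. Hence
$$J(\psi)\le J(\psi_1)+C\delta^3. \tag{11}$$

**Step 3: the cost of the displacement $\delta$.** Let $\tilde\psi=(\pi_k,\beta_k)_{k\le K_0}$. We claim that
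$$J(\psi_1)\le J(\tilde\psi)+o(\sigma)\,\delta-c\,\delta^2. \tag{12}$$

The $(i,j)$ block of the Hessian of $\ell$ in the coefficients is
$$xx^T\{\partial_j\omega_i\,(y-\mu_i)(y-\mu_j)-\omega_i\mathbf 1_{i=j}\}.$$
Lemma A1 gives $|\partial_j\omega_i|\le C(\tau_i\tau_j)^{1/4}$. Also $\tau_i^{1/4}|y-\mu_i|\le C(1+|y-\mu_k|)$, because $\tau_i\le\min(1,Cf_{\theta_i}/f_{\theta_k})$. Under the $k$-th true component, the blocks are thus dominated by $C|x|^2(1+|z|+|x|)^2$ on the segment from $\tilde\psi$ to $\psi_1$. They converge almost everywhere to $-xx^T\mathbf 1_{i=j=k}$. The Hessian of $J$ is therefore eventually at most $-cI$ on this segment.

The gradient in $\theta_i$ at $\tilde\psi$ is $\int x\,\varphi_i(x)q(x)\,dx$, where now $\varphi_i(x)=\mathbb E[\omega_i(Y-\mu_i)|X=x]$. Using (1), Lemma A1 and the Cauchy–Schwarz inequality,
$$|\varphi_i(x)|\le C\sum_{l\ne i}\exp\{-c(x^T(\beta_l-\beta_i))^2\}.$$
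Let $\mathbf n_1,\mathbf n_2,\dots$ be pairwise non-parallel unit vectors representing the directions $\beta_l-\beta_i$. On the region where $|x^T\mathbf n_j|$ is the smallest of these projections, write $x=x'+\sigma s\,\mathbf n_j$ with $x'\perp\mathbf n_j$. There $|\varphi_i|\le Ce^{-cs^2}$.

For almost every $x'$ and every $s$, this point eventually lies in the region. The means of the components off the line $\beta_i+\mathbb R\mathbf n_j$ move infinitely far from the means of those on it. Hence $\varphi_i(x)$ tends to a function $\Phi_j(s)$, computed from the components on the line alone. Their mean differences are proportional to $s$, so the reflection $y\mapsto-y$ shows that $\Phi_j$ is odd. By dominated convergence, the gradient divided by $\sigma$ tends to
$$\sum_j\int_{\mathbf n_j^\perp}x'q(x')\,dx'\int\Phi_j(s)\,ds=0 .$$
This proves (12).

Since $\delta>t\sigma$ and $\delta\to0$, (11) and (12) give $J(\psi)<J(\tilde\psi)\le V_{K_0}$. This is a contradiction. □

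## Conclusion

Placing the entropy inside the contrast does not in general protect against overestimation. For linear regressions without intercept, with $d\ge2$ and small known noise, the target is $K_0$ under the light tails of Theorem 4 and is generically infinite under the heavy tails of (N). For the Poisson mixtures of Theorem 3, it is generically infinite arbitrarily near a Gaussian design. The defect lies in the expected contrast, so no penalty of order $o(n)$ removes it.

Theorem 3 does not decide whether $K^*=\infty$ for one prescribed design, such as the exactly Gaussian one. For such a design we have proved $K^*>K_0$ under the conditions of Theorem 2. We give no rate of divergence: the additional components may be very light, and may appear only in very large samples. Unknown dispersion and linear regression with an intercept are not treated.

## Appendix A. Derivatives of the contrast

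**Lemma A1.** *Let $a\in\mathbb R^K$. The following hold with $C$ depending only on $K$.*

*(i) The function $\omega_i$ and its partial derivatives of orders one and two are bounded in absolute value by $C\sqrt{\tau_i}$.*

*(ii) Let $I$ be a nonempty set of indices and $\varrho=\sum_{j\notin I}e^{a_j}/\sum_{j\in I}e^{a_j}$. Then $|\ell(a)-\ell(a_I)|\le C\sqrt\varrho$, and $|\omega_i(a)-\omega_i(a_I)|\le C\min(1,\varrho)^{1/2}$ for $i\in I$.*

*Proof.* We have $\partial_j\tau_i=\tau_i(\mathbf 1_{i=j}-\tau_j)$ and $\partial_j(\tau_i\ln\tau_i)=(\tau_i+\tau_i\ln\tau_i)(\mathbf 1_{i=j}-\tau_j)$. By (1), $\omega_i$ and its derivatives are polynomials in the bounded quantities $\tau_j$ and $\tau_j\ln\tau_j$. Each monomial contains $\tau_i$ or $\tau_i\ln\tau_i$, which proves (i).

For (ii), subtract $t$ from every $a_j$ with $j\notin I$. The corresponding $\tau_j$ are then at most $\varrho e^{-t}$. By (i) and the identity $\partial_j\omega_i=\partial_i\omega_j$, the $t$-derivatives of $\ell$ and $\omega_i$ are at most $C\sqrt\varrho\,e^{-t/2}$ in absolute value. Integrate over $t\ge0$, and recall that $\omega_i$ is bounded. □

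## Appendix B. Nearly coincident components

**Lemma B1.** *Consider the unit-variance normal family or the Poisson family, and a natural parameter $\eta$ with $b''(\eta)\ge1$. Let $\pi$ and $w$ be probability vectors of length $K$, with all $\pi_i>0$. For $|\xi|\le1$, put $\eta_i=\eta+\xi_i/\sqrt{b''(\eta)}$. Let $Y$ follow the mixture $(w_i,\eta_i)$, and compute $\omega_i$ from the mixture $(\pi_i,\eta_i)$. Then*
$$\frac{\mathbb E[\omega_i(Y-b'(\eta_i))]}{\sqrt{b''(\eta)}}=F_i(\xi)+O(|\xi|^2),\qquad F_i(\xi)=\pi_i\{(1+\lambda_i)\Delta+\xi_i-\bar\xi-\Gamma\},$$
*where*
$$\lambda_i=\ln\pi_i-\sum_j\pi_j\ln\pi_j,\quad \bar\xi=\sum_j\pi_j\xi_j,\quad \Delta=\sum_jw_j\xi_j-\bar\xi,\quad \Gamma=\sum_j\pi_j\lambda_j\xi_j .$$
*The constant in the remainder depends only on $K$. The map $F$ is linear, and $F(\xi)=0$ only if all the $\xi_i$ are equal.*

*Proof.* Let $T=(Y-b'(\eta))/\sqrt{b''(\eta)}$, and let $\mathcal K$ be its cumulant function under the parameter $\eta$. We have $\mathcal K(0)=\mathcal K'(0)=0$ and $\mathcal K''(0)=1$. The derivatives of $\mathcal K$ up to order four are bounded on $[-1,1]$, uniformly in $\eta$. Under the mixture, therefore,
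$$\mathbb ET=\sum_jw_j\xi_j+O(|\xi|^2),\qquad \mathbb ET^2=1+O(|\xi|),\qquad \mathbb ET^4=O(1).$$
Up to a term common to all indices, $a_i=\ln\pi_i+\xi_iT-\mathcal K(\xi_i)$. Expand $\omega_i=\tau_i(1+a_i-\ell)$ at $a=\ln\pi$, bounding the remainder by Lemma A1:
$$\omega_i=\pi_i(1+\lambda_i)+T\pi_i\{(1+\lambda_i)(\xi_i-\bar\xi)+\xi_i-\bar\xi-\Gamma\}+O\big(|\xi|^2(1+T^2)\big).$$
Multiplying by $T-\mathcal K'(\xi_i)$ and taking expectations gives the stated expansion.

Suppose that $F(\xi)=0$. Since $\sum\pi_i\lambda_i=0$, summing over $i$ gives $\Delta=\Gamma$. The equations then reduce to $\xi_i-\bar\xi=-\lambda_i\Delta$. Hence
$$\Delta=\Gamma=\sum_i\pi_i\lambda_i(\xi_i-\bar\xi)=-\Delta\sum_i\pi_i\lambda_i^2 .$$
This forces $\Delta=0$, and so $\xi_i=\bar\xi$ for every $i$. □

## References

J.-P. Baudry. *Sélection de modèle pour la classification non supervisée. Choix du nombre de classes.* PhD thesis, Université Paris-Sud XI, 2009.

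J.-P. Baudry. Estimation and model selection for model-based clustering with the conditional classification likelihood. *Electronic Journal of Statistics*, 9:1041–1077, 2015.

C. Biernacki, G. Celeux, and G. Govaert. Assessing a mixture model for clustering with the integrated completed likelihood. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22:719–725, 2000.

P. Bryant and J. A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 65:273–281, 1978.

E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59:1115–1128, 2013.

A. György, T. Linder, P. A. Chou, and B. J. Betts. Do optimal entropy-constrained quantizers have a finite or infinite number of codewords? *IEEE Transactions on Information Theory*, 49:3031–3037, 2003.

B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27:217–238, 1992.

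C. Keribin. Consistent estimation of the order of mixture models. *Sankhyā A*, 62:49–66, 2000.

B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11:86–94, 1983.

O. Lopez and X. Milhaud. Selection of GLM mixtures: a new criterion for clustering purpose. Preprint.

H. D. Nguyen and T. Nguyen. Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124, 2025.

Ł. Rajkowski. Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model. *Bayesian Analysis*, 14:477–494, 2019.

A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.
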